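# The average run length of NEWMA: a formula in any dimension, distribution-free up to a sharp factor 2

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time to the first false alarm of NEWMA, the online change-point detector of Keriven, Garreau and Poli. Its average run length (ARL) was known through a series of limits of Markov matrices, and the existence of a distribution-free asymptotic expression was left open. Let $\lambda<\Lambda$ be the forgetting factors, and let $p$ be the steady-state probability that the statistic is above the threshold at a given time. For moderate deviations, we prove that the run length is asymptotically exponential with mean
$$\frac{1}{\kappa\,(\Lambda+\lambda)\,p\log(1/p)},\qquad 2\le\kappa\le4,$$
where $\kappa$ is explicit. The features may take values in any separable Hilbert space, need not have a density, and may vary with the forgetting factors. For every fixed in-control distribution $\kappa\to2$, so that the formula is distribution-free. In high dimension $\kappa\to4$, and no formula in $(\lambda,\Lambda,p)$ alone can remove this factor 2.

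## 1 Introduction

The threshold of an online change-point detector is usually chosen to give a prescribed mean time before a false alarm. This is hard to do for a model-free detector: successive values of the statistic are strongly dependent, the features are high-dimensional, and their distribution is unknown. The probability of being above the threshold at one given time is a much simpler quantity.

In this paper, we show that for NEWMA [1] the second quantity essentially determines the first.

### 1.1 Framework: NEWMA under the null

Let $(x_t)$ be i.i.d. with law $\pi$, and let $\Psi$ map into a real separable Hilbert space $\mathcal H$. This covers random features, with $\mathbb C^m=\mathbb R^{2m}$, as well as kernel embeddings. Given $0<\lambda<\Lambda<1$ and a deterministic $z_0=z_0'$, NEWMA computes
$$z_t=(1-\Lambda)z_{t-1}+\Lambda\Psi(x_t),\qquad z'_t=(1-\lambda)z'_{t-1}+\lambda\Psi(x_t).$$
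If monitoring starts after a warm-up of $t_0$ steps, the run length and the ARL are
$$T=\inf\{t\ge1:\|z_{t_0+t}-z'_{t_0+t}\|\ge\tau\},\qquad \overline T=\mathbb ET .$$

Put $\mu=\mathbb E\Psi(x_t)$ and $X_t=\Psi(x_t)-\mu$, and extend this sequence to $t\in\mathbb Z$. Let $\Sigma\neq0$ be its covariance operator, with eigenvalues $\xi_1\ge\xi_2\ge\cdots$. The stationary version of $z_t-z_t'$ is
$$D_t=\sum_{k\ge0}\gamma_kX_{t-k},\qquad \gamma_k=\Lambda(1-\Lambda)^k-\lambda(1-\lambda)^k .$$
Its covariance is $v\Sigma$, where
$$v=\sum_k\gamma_k^2=\frac{2(\Lambda-\lambda)^2}{(\Lambda+\lambda-\Lambda\lambda)(2-\Lambda)(2-\lambda)} .$$
We write
$$p=\mathbb P(\|D_0\|\ge\tau),\qquad L=\log(1/p).$$
Limits are taken along sequences of problems in which **$\Lambda/\lambda$ stays in a fixed compact subset of $(1,\infty)$**. Everything else, including $\mathcal H$, $\Psi$ and $\pi$, may vary unless we say otherwise.

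### 1.2 Prior results under the null

The ARL theorem of [1, Thms. 4 and 6], which adapts the method of [2], states that
$$\overline T=1+\sum_{\ell\ge1}\lim_{\varepsilon\to0}\mathbf e_1^\top\mathbf P_\varepsilon^\ell\mathbf 1 \qquad (t_0=0),$$
where $\mathbf P_\varepsilon$ is a sub-stochastic matrix indexed by an $\varepsilon$-net of a ball of $\mathcal H^2$. It requires $\mathcal H=\mathbb R^m$ and a density for $\Psi(x)$, which excludes Fourier features that outnumber the coordinates of $x$. The matrix has size exponential in $m$ and depends on the whole law of $\Psi(x)$. An asymptotic expression that does not depend on $\pi$ is left as a problem in [1, Secs. 5.1 and 7].

A second result [1, Thm. 5] gives a weighted chi-square limit for the statistic at one time, under a fourth moment condition. It approximates $p$, but does not relate $p$ to $\overline T$.

### 1.3 Contributions and outline of the paper

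In Sec. 3 we give a first-order formula for $\overline T$ and the limit law of $T$, uniformly in the dimension (Theorem 1). For a fixed distribution, it involves only $\lambda$, $\Lambda$ and $p$ (Corollary 2). This answers the question of [1], with the threshold measured on the quantile scale. We then show that the remaining dependence on the dimension cannot be removed (Proposition 3). In Sec. 4 we express $\overline T$ through $\tau$ and the eigenvalues of $\Sigma$. Proofs are in the appendices.

## 2 Related Work

The closest results are those of Wu and Siegmund [6] and Wu and Wu [7], who approximate false alarm probabilities and run lengths of univariate and multivariate EWMA charts for Gaussian observations. The first of these papers also treats overshoot corrections, which vanish in our regime. For Gaussian processes in continuous time and fixed dimension, high excursions are classical [8, 9, 10], and the value $\kappa=2$ is what this theory predicts. Chan and Lai [11] extend it to asymptotically Gaussian fields that satisfy moderate deviation approximations.

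Theorem 1 differs from these works in two ways. It is uniform over the dimension and the spectrum, for non-Gaussian features. It also does not require $p$ to be equivalent to its Gaussian approximation: for a fixed distribution it holds for $L=o(\Lambda^{-1})$, well beyond the Cramér zone $L=o(\Lambda^{-1/3})$.

Among kernel detectors, Scan-$B$ comes with an ARL approximation derived from a Gaussian field [3]. Kalinke and Gavioli-Akilagun [4] prove distribution-free lower bounds on the ARL of a random feature detector. For a kernel EWMA with varying forgetting factors, Jiang and Bodenham [5] obtain limit laws at one time and a bound on the false alarm probability.

Several ideas in our proof are borrowed. Computing an alarm rate as an exceedance probability divided by a mean sojourn time is the method of Berman [12] and Aldous [13]. Lindeberg's replacement with quotients in place of differences appears in Eichelsbacher and Löwe [14]. Our moment bound for quadratic forms is of the type proved in [15]. Relative-error Gaussian approximation of quadratic forms, a form of which enters Corollary 4, is studied in fixed dimension in [16].

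## 3 Mean time between false alarms

### 3.1 A formula in any dimension

Suppose that $\tau^2>v\operatorname{tr}\Sigma=\mathbb E\|D_0\|^2$. There is a unique $s\in(0,1/\xi_1)$ such that $\sum_i\xi_i/(1-s\xi_i)=\tau^2/v$. With $y_i=s\xi_i$, define
$$b=\sum_i\frac{y_i^2}{1-y_i},\qquad I=\frac12\sum_i\Big(\frac{y_i}{1-y_i}+\log(1-y_i)\Big),\qquad\kappa=\frac bI .$$
The number $I$ is the Chernoff exponent of the Gaussian approximation of $p$. It increases continuously from $0$ to $\infty$ with $\tau$. Writing $m_k=\sum_iy_i^k$, we have
$$b=\sum_{k\ge2}m_k,\qquad 2I=\sum_{k\ge2}(1-1/k)\,m_k,\qquad\text{hence}\quad 2\le\kappa\le4. \tag{1}$$

When $\|X_0\|\le M$ almost surely, we measure the effect of a single sample by the scale-invariant quantity
$$\mathcal E(x)=\Lambda\Big(\frac{M^2x}{\ell(x)}+\frac{\operatorname{Var}\|X_0\|^2}{x\,\ell(x)^2}\Big),\qquad \ell(x)=\xi_1+\sqrt{\operatorname{tr}(\Sigma^2)/x}.$$

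**Theorem 1 (Run length of NEWMA in any dimension).** *Assume that $\|X_0\|\le M$ a.s., $\|z_0-\mu\|\le M$ and $t_0\ge\frac2\lambda\log\frac1\lambda$. Suppose that $0<p\to0$ and $\mathcal E(L)\to0$. Then $I$ is eventually defined, $I\sim L$, and*
$$\overline T\sim\frac1{(\Lambda+\lambda)\,b\,p}\sim\frac1{\kappa\,(\Lambda+\lambda)\,p\log(1/p)},\qquad T/\overline T\xrightarrow{\ \mathcal L\ }\mathrm{Exp}(1).$$
*In particular,*
$$\tfrac14-o(1)\le(\Lambda+\lambda)\,p\log(1/p)\,\overline T\le\tfrac12+o(1). \tag{2}$$
*The same conclusions hold if we assume instead that $I\to\infty$ and $\mathcal E(I)\to0$.*

The warm-up is the one used in [1, Thm. 5]. It removes the transient caused by $z_0\ne\mu$.

The formula has a simple interpretation. Near the threshold, $s\|D_t\|^2/v$ moves like a Brownian motion with drift $-2(\Lambda+\lambda)b$ and variance $8(\Lambda+\lambda)b$ per step. Such a motion spends a mean time $1/((\Lambda+\lambda)b)$ above its starting point. The fraction $p$ of time spent above the threshold is this sojourn time divided by $\overline T$.

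**Remark 1.** For random Fourier features and normalized translation-invariant kernels, $\|\Psi\|=1$. If $\|z_0\|\le1$ we may take $M=2$, and $\operatorname{Var}\|X_0\|^2=4\langle\mu,\Sigma\mu\rangle\le4\xi_1$. Hence $\mathcal E(L)\le8\Lambda L/\xi_1$ for $L\ge1$. The theorem therefore applies whenever $p\to0$ and $\Lambda\log(1/p)=o(\xi_1)$, with no condition on the number of features.

### 3.2 Fixed in-control distribution

For a fixed distribution the constant is universal, and boundedness can be traded for a moment condition.

**Corollary 2 (Distribution-free ARL).** *Fix $\Psi$, $\pi$ and $z_0$. Suppose that either $z_0=\mu$ and $t_0\ge0$, or $t_0\ge\frac2\lambda\log\frac1\lambda$. Let $\Lambda\to0$ and $0<p\to0$, and assume one of the following:*

*(a) $\Psi$ is bounded and $\Lambda\log(1/p)\to0$;*

*(b) $\mathbb E\|\Psi(x)\|^r<\infty$ and $p\ge\Lambda^\theta$, for some fixed $r>2$ and $0<\theta<r/2-1$.*

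*Then $T/\overline T\to\mathrm{Exp}(1)$ in law, and*
$$\overline T\sim\frac1{2(\Lambda+\lambda)\,p\log(1/p)} .$$

Case (a) covers all thresholds with $\sqrt\Lambda\ll\tau\ll1$. Under the fourth moment condition of [1], case (b) allows any $\theta<1$.

### 3.3 Sharpness

**Proposition 3 (Role of the dimension and of the assumption).**

*(i) In Theorem 1, let $d_*=\operatorname{tr}(\Sigma^2)/\xi_1^2$. Then $\kappa\to2$ if $d_*/L\to0$, and $\kappa\to4$ if $d_*/L\to\infty$.*

*(ii) There are two sequences of problems covered by Theorem 1, with the same $(\lambda,\Lambda,p)$, whose ARLs have a ratio tending to $2$.*

*(iii) The bound (2) can fail if $\mathcal E(L)$ is only assumed to be bounded.*

## 4 Setting the threshold

Given a target ARL $T_0$, choose $\tau$ so that $4(\Lambda+\lambda)\,p\log(1/p)\sim1/T_0$ with $p\to0$. In the regime of Theorem 1, the ARL is then asymptotically between $T_0$ and $2T_0$. This rule uses only a quantile of the statistic. In a narrower range, the eigenvalues can replace that quantile.

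**Corollary 4 (Closed form).** *Let $M$, $z_0$ and $t_0$ be as in Theorem 1, and let $W_i$ be independent standard normal variables. If $I\to\infty$ and $I^2\mathcal E(I)\to0$, then*
$$\overline T\sim\Big[(\Lambda+\lambda)\,b\;\mathbb P\Big(\sum_i\xi_iW_i^2\ge\tau^2/v\Big)\Big]^{-1}.$$
*In particular, fix $\pi$ and a bounded $\Psi$, let $n_1$ be the multiplicity of $\xi_1$, and put $u=\tau^2/(v\xi_1)$. If $u\to\infty$ and $\Lambda u^3\to0$, then*
$$\overline T\sim\frac{\Gamma(n_1/2)}{2(\Lambda+\lambda)}\Big(\frac2u\Big)^{n_1/2}e^{u/2}\prod_{i>n_1}\Big(1-\frac{\xi_i}{\xi_1}\Big)^{1/2}.$$

## 5 Conclusion and outlooks

We showed that the two calibrations of NEWMA considered in [1], by the ARL and by a pointwise probability, are related by an explicit formula. The in-control distribution enters this relation only through a constant between 2 and 4.

Our results are asymptotic and come without a rate of convergence. Finding such a rate, and treating the regime where $\mathcal E(L)$ is of order one, are natural next steps. The adaptive threshold of [1] also remains to be analyzed.

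## A Proofs of the main results

We first fix a normalization. Assume that $I\to\infty$ and $\mathcal E(I)\to0$; the hypothesis on $L$ is reduced to this one at the end of A.2. All statements are meant far enough along the sequence. Constants $C,c>0$ do not vary along it, and $\|\cdot\|_r$ is the norm of $L^r(\mathbb P)$.

Multiply $\Psi,z_0,\tau,M$ by $\sqrt s$. This changes none of $T,p,b,I,\mathcal E$. The eigenvalues of $\Sigma$ become $y_i$, and we have $\tau^2/v=\operatorname{tr}\Sigma+b$ and $\ell(I)\le3$. Put $a=\Lambda+\lambda$ and $\Upsilon=M^2I+\operatorname{Var}\|X_0\|^2/I$. Then
$$\|\Sigma\|\le1,\qquad\operatorname{tr}\Sigma^2\le b\le4I,\qquad\varepsilon^2:=a\Upsilon\le18\,\mathcal E(I)\to0. \tag{3}$$
Moreover $M^2\ge\operatorname{tr}\Sigma\ge1/2$, since otherwise $b\le\sum y_i<1/2$. Thus $aI\le2\varepsilon^2\to0$.

**The weights.** Let $\mathcal W\subset\ell^2$ be the plane spanned by $(\sqrt a(1-\Lambda)^k)_k$ and $(\sqrt a(1-\lambda)^k)_k$. Their Gram matrix is bounded and has determinant $(\Lambda-\lambda)^2/(4\Lambda\lambda)+o(1)\ge c$. So a unit vector $u\in\mathcal W$ has bounded coordinates in this basis, and
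$$|u_k|\le C\sqrt a\,e^{-\lambda k},\qquad|u_{k+1}-u_k|\le Ca^{3/2}e^{-\lambda k}. \tag{4}$$
Let $w=\gamma/\sqrt v$, and complete it into an orthonormal basis $(w,w')$ of $\mathcal W$. As $\mathcal W$ is shift-invariant, $w_{k+1}=\rho w_k+\nu w'_k$ for some $\rho,\nu$. We have $\rho^2+\nu^2=1-w_0^2$, and (4) gives $(1-\rho)^2+\nu^2\le Ca^2$. With the formula for $v$, this yields
$$1-\rho^2\sim w_0^2\sim2a,\qquad\nu=O(a). \tag{5}$$

**The dynamics.** Put $S_t=\sum_kw_kX_{t-k}$, $S'_t=\sum_kw'_kX_{t-k}$ and $Q_t=\|S_t\|^2-\operatorname{tr}\Sigma$. Then $\|D_t\|\ge\tau$ exactly when $Q_t\ge b$. Since $S_{t+1}=\rho S_t+\nu S_t'+w_0X_{t+1}$, the increment $J_t=Q_{t+1}-Q_t$ equals $\alpha_t+\Delta_t$, where
$$\begin{aligned}\alpha_t&=-(1-\rho^2)Q_t+2\rho\nu\langle S_t,S'_t\rangle+\nu^2(\|S'_t\|^2-\operatorname{tr}\Sigma),\\ \Delta_t&=2w_0\langle\rho S_t+\nu S'_t,X_{t+1}\rangle+w_0^2(\|X_{t+1}\|^2-\operatorname{tr}\Sigma).\end{aligned} \tag{6}$$
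Let $\mathcal F_t$ be generated by $(X_i)_{i\le t}$. Then $\mathbb E[\Delta_t|\mathcal F_t]=0$, and we put $\beta_t=\mathbb E[\Delta_t^2|\mathcal F_t]$. Finally, let
$$p(x)=\mathbb P(Q_0\ge x),\qquad\sigma(x)=\inf\{t\ge0:Q_t\ge x\},\qquad P_N(x)=\mathbb P(\sigma(x)<N).$$

A quantity is *negligible* if it is $O(e^{-(1+c)I})$ for some fixed $c>0$. An event is negligible if its probability is. Multiplying by a power of $I$ preserves negligibility. The next lemma is proved in App. B.

**Lemma 5 (Rare events).** *Let $\mathcal T=[0,I^4/a]\cap\mathbb Z$. We have*
$$\|\alpha_t\|_I+\|\beta_t\|_I\le CaI,\qquad\big\|\max_{t\in\mathcal T}|Q_t|\big\|_I\le CI. \tag{7}$$
*Moreover, the following hold for fixed $\eta,\delta>0$.*

*(i) If $b'=b+o(I)$, then $p(b')=e^{-I+o(I)}$.*

*(ii) The quantity $a^{-1}\mathbb E[|J_0|^3;|J_0|>\eta]$ is negligible.*

*(iii) For some $\zeta>0$, the event $\{Q_0\ge b-\zeta I,\ |\alpha_0+2ab|+|\beta_0-8ab|>\eta ab\}$ is negligible.*

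*(iv) For some $\delta'>0$, it is negligible that $|Q_t-Q_{t'}|>\eta I$ for some $t,t'\in\mathcal T$ with $|t-t'|\le\delta'/a$.*

*(v) For some $\zeta>0$, it is negligible that $\min(Q_t,Q_{t'})\ge b-\zeta I$ for some $t,t'\in\mathcal T$ with $|t-t'|\ge\delta/a$.*

### A.1 Exceedances in a block

The main step turns these estimates, which are only logarithmically accurate, into an exact equivalent.

**Lemma 6 (Alarm rate).** *Let $b'=b+o(I)$ and $I^2\le aN\le2I^3$. Then, for every fixed real $x$,*
$$P_N(b')\sim abN\,p(b'),\qquad p(b'+x)\sim e^{-x/2}p(b').$$

*Proof.* Write $Y_t=Q_t-b'$, $\sigma=\sigma(b')$, $P=P_N(b')$ and $p'=p(b')$. Since $P\ge p'=e^{-I+o(I)}$, negligible quantities are $o(P)$.

**Step 1: the first excursion.** Fix $\eta\in(0,1)$. Take $\zeta>0$ such that $2\zeta$ works in Lemma 5(iii), and in (v) with $\delta=1$. Let
$$\sigma'=\min\big(\sigma+\lceil1/a\rceil,\ \inf\{t>\sigma:Y_t<-\zeta I\}\big).$$
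Outside a negligible event $\mathcal B$, the condition $\sigma<N$ implies
$$Y_{\sigma'}<-\zeta I,\qquad\text{and}\qquad Y_t<0\ \text{ for }\sigma'\le t<N. \tag{8}$$
Indeed, the first property follows from (v). Then (iv) gives $\sigma'-\sigma>\delta'/a$ for some fixed $\delta'$, and (v) with $\delta'$ gives the second.

For a function $u$, define
$$\mathcal S(u)=2ab\,\mathbb E\Big[1_{\sigma<N}\sum_{\sigma\le t<\sigma'}u(Y_t)\Big].$$

**Step 2: an approximate Dynkin formula.** Let $g(y)=(1+e^{-y/4})^{-1}$. Fix $f\in C^3(\mathbb R)$ with $f(-\infty)=0$ and $|f'|+|f''|+|f'''|\le Cg$. We claim that
$$\big|f(0)P+\mathcal S(2f''-f')\big|\le C\eta\,(\mathcal S(g)+P)+CIp'+o(P), \tag{9}$$
with $C$ independent of $\eta$.

Since $g\le1$ and $g(y+u)\le e^{|u|/4}g(y)$, Taylor's formula gives
$$\big|f(Y_{t+1})-f(Y_t)-f'(Y_t)J_t-\tfrac12f''(Y_t)J_t^2\big|\le C\eta\, g(Y_t)J_t^2+C|J_t|^31_{|J_t|>\eta}.$$
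Put $R_t=\mathbb E[f(Y_{t+1})-f(Y_t)|\mathcal F_t]-2ab(2f''-f')(Y_t)$. If $|\alpha_t+2ab|+|\beta_t-8ab|\le\eta ab$, then, as $ab\to0$,
$$|R_t|\le C\eta ab\,g(Y_t)+C\,\mathbb E[|J_t|^31_{|J_t|>\eta}|\mathcal F_t].$$
Otherwise, we use $|R_t|\le C(|\alpha_t|+\alpha_t^2+\beta_t+ab)$, which has $L^{I/2}$ norm at most $CaI$. By (iii) and Hölder's inequality, the expected contribution of this second case on $\{Y_t\ge-\zeta I\}$ is $a$ times a negligible quantity. At most $CI^3/a$ times are involved. So (ii) and optional stopping give
$$\big|\mathbb E[f(Y_{\sigma'})-f(Y_\sigma);\sigma<N]-\mathcal S(2f''-f')\big|\le C\eta\,\mathcal S(g)+o(P).$$

We now treat the two endpoints. Outside $\mathcal B$ we have $|f(Y_{\sigma'})|\le Ce^{-\zeta I/4}$, and the contribution of $\mathcal B$ is negligible by (7) and Hölder's inequality. Hence $\mathbb E[f(Y_{\sigma'});\sigma<N]=o(P)$.

If $\sigma\ge1$, then $0\le Y_\sigma\le J_{\sigma-1}$. So (ii) gives
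$$\mathbb E[|f(Y_\sigma)-f(0)|;1\le\sigma<N]\le C\eta P+o(P).$$
Finally,
$$\mathbb E[|f(Y_0)-f(0)|;\sigma=0]\le C\|Y_0\|_I\,(p')^{1-1/I}\le CIp'.$$
This proves (9).

**Step 3: two test functions.** First take $f(y)=4\log(1+e^{y/4})$. Then $f'=g$ and $2f''-f'\le-g/2$. For small $\eta$, (9) gives $\mathcal S(g)\le CP+CIp'$. On the other hand, $g\ge1/2$ on $[0,\infty)$, so (8) gives $\mathcal S(g)\ge abNp'-o(P)$. As $abN\ge I^3$, we conclude that
$$Ip'=o(P),\qquad\mathcal S(g)\le CP. \tag{10}$$

Next, let $h:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,0]$ and equal to one near $+\infty$. Define $f$ by $f(-\infty)=0$ and
$$f'(y)=\tfrac12\int_0^\infty e^{-u/2}h(y+u)\,du.$$
Its first three derivatives are $O(\min(1,e^{y/2}))$, so Step 2 applies. Direct computation gives $2f''-f'=-h$ and $f(0)=\int_0^\infty e^{-u/2}h(u)\,du$. By (8) and stationarity,
$$2abN\,\mathbb Eh(Y_0)-o(P)\le\mathcal S(h)\le2ab(N+\lceil1/a\rceil)\,\mathbb Eh(Y_0).$$
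Insert this and (10) in (9), take the limit, and let $\eta\to0$. We obtain
$$\frac{2abN\,\mathbb Eh(Y_0)}P\longrightarrow\int_0^\infty e^{-u/2}h(u)\,du.$$
For $x>0$, approximating $1_{[x,\infty)}$ from both sides by such functions $h$ yields
$$abN\,p(b'+x)\sim e^{-x/2}P_N(b'). \tag{11}$$
Apply (11) at a level lower than $b'$ by a constant, with two values of $x$, and divide. This gives the second claim. The first then follows from (11). ∎

### A.2 Run length in any dimension (Thm. 1)

Put $T_*=1/(abp)$, and let $b'=b+o(1)$. Lemma 6 and monotonicity give $p(b')\sim p$.

**Step 1: separated blocks are nearly independent.** Fix integers $N,m\ge1$. For $0\le t<N$, write $S_t=\tilde S_t+E_t$, where $\tilde S_t$ collects the samples $X_i$ with $i>-m$. Put $\tilde Q_t=\|\tilde S_t\|^2-\mathbb E\|\tilde S_t\|^2$, so that
$$Q_t-\tilde Q_t=2\langle\tilde S_t,E_t\rangle+\big(\|E_t\|^2-\mathbb E\|E_t\|^2\big).$$
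The vector $E_t$ is a combination, with deterministic coefficients $O(e^{-\lambda m})$, of
$$Z_1=\sqrt a\sum_{k\ge0}(1-\Lambda)^kX_{-m-k},\qquad Z_2=\sqrt a\sum_{k\ge0}(1-\lambda)^kX_{-m-k}.$$
Lemma 7 below gives $\mathbb E|\langle Z_i,Z_j\rangle-\mathbb E\langle Z_i,Z_j\rangle|\le CI$. Summation by parts and (4) give
$$\max_{t<N}|\langle\tilde S_t,Z_j\rangle|\le C\sqrt a\max_{-m<t<N}\Big|\sum_{-m<i\le t}\langle X_i,Z_j\rangle\Big|.$$
Since $\mathbb E\langle Z_j,\Sigma Z_j\rangle\le CI$, Doob's inequality conditionally on $Z_j$ bounds the mean of the right-hand side by $C\sqrt{a(N+m)I}$. Therefore
$$\mathbb P\big(\max_{t<N}|Q_t-\tilde Q_t|>1/I\big)\le\varrho:=CI^2\sqrt{1+a(N+m)}\;e^{-\lambda m}. \tag{12}$$

Consider $j$ blocks of length $N$, starting at the multiples of $N+m$. The versions of $\tilde Q$ attached to these blocks use disjoint samples, so they are independent. Let $\Pi$ be the probability that $Q_t<b'$ on all the blocks. Using (12) twice, we get
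$$\big(1-P_N(b'-2/I)-\varrho\big)_+^j-j\varrho\le\Pi\le\big(1-P_N(b'+2/I)+\varrho\big)^j+j\varrho. \tag{13}$$

**Step 2: the limit law.** Fix $u>0$. Take $N=\lceil I^3/a\rceil$, $m=\lceil I^2/a\rceil$ and $j=\lfloor uT_*/(N+m)\rfloor$. Then $j=e^{I+o(I)}$ and $\varrho\le e^{-cI^2}$. Lemma 6 gives $P_N(b'\pm2/I)\sim N/T_*\to0$, so $\Pi\to e^{-u}$. The probability of an exceedance in a gap is at most $jP_m(b')\sim um/N\to0$. Thus $\sigma(b')/T_*\to\mathrm{Exp}(1)$ in law.

**Step 3: the mean.** Now take $N=\lceil T_*\rceil$ and $m=jN$ in (13). Since $\lambda N\ge e^{I/2}$, we eventually have $\varrho\le e^{-2j}$ for all $j\ge1$ at once. Step 2 gives $1-P_N(b'+2/I)\to e^{-1}$. Hence
$$\mathbb P\big(\sigma(b')\ge j(j+1)N\big)\le(2/3)^j+je^{-2j}\qquad(j\ge1).$$
So $\sigma(b')/T_*$ is uniformly integrable, and its mean tends to one.

**Step 4: the initialization.** Put $U=\Lambda\sum_k(1-\Lambda)^kX_{-k}$, and define $U'$ in the same way with $\lambda$. Then
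$$z_t-z_t'-D_t=(1-\Lambda)^t(z_0-\mu-U)-(1-\lambda)^t(z_0-\mu-U'). \tag{14}$$
For $t\ge t_0$, this has norm at most $4M\lambda^2$. We have $v\asymp a$ and $\tau/\sqrt v\le M+\sqrt b$. So changing $\tau$ by $4M\lambda^2$ changes $\tau^2/v$ by $O((M^2+M\sqrt I)a^{3/2})$, which is $o(1)$ by (3). Therefore $T-1$ lies between two variables distributed as $\sigma(b-o(1))$ and $\sigma(b+o(1))$. Together with $L\sim I$, which is Lemma 5(i), this proves the theorem under the hypothesis on $I$.

**Step 5: the hypothesis on $L$.** Suppose that $L\to\infty$ and $\mathcal E(L)\to0$. Let $\tau_-$ and $\tau_+$ be the thresholds whose exponents are $L/2$ and $2L$. Changing $x$ by a bounded factor changes $\mathcal E(x)$ by a bounded factor, so Lemma 5(i) applies to both. Their exceedance probabilities are $e^{-L/2+o(L)}\gg p$ and $e^{-2L+o(L)}\ll p$. Thus $\tau_-<\tau<\tau_+$, which gives $I\asymp L$ and $\mathcal E(I)\to0$. ∎

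### A.3 Sharpness (Prop. 3)

(i) We have $m_k\le m_2=y_1^2d_*\le d_*$ for $k\ge2$. By (1), for any integer $K\ge2$,
$$0\le b-2I=\sum_{k\ge2}m_k/k\le Kd_*+b/K.$$
As $b\asymp L$, this gives $\kappa\to2$ when $d_*=o(L)$. If $d_*/L\to\infty$, then $y_1^2\le b/d_*\to0$, and (1) gives $b\sim m_2\sim4I$.

(ii) Fix a sequence $p\to0$. Let $X_0$ be uniform on the unit ball of $\mathbb R$ in the first problem, and of $\mathbb R^{\lceil L^2\rceil}$ in the second. Take $\Lambda=2\lambda$ so small that $\mathcal E(L)\to0$ in both. The law of $\|D_0\|$ is continuous, so each threshold can be chosen to give exactly $p$. Now apply (i) and Theorem 1.

(iii) Let $X_0$ be uniform on $[-1,1]$, let $\Lambda=2\lambda\to0$, and choose $\tau$ so that $L=10/\Lambda$. Then $\mathcal E(L)$ is bounded. By (14) and continuity of the law of $D_0$, for $t_0$ large enough every monitored time raises an alarm with probability at most $2p$. Hence $\mathbb P(T\le t)\le2pt$, and $\overline T\ge1/(4p)$. The middle term of (2) is then at least $15/4$. ∎

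### A.4 Fixed distribution (Cor. 2)

We return to the original units. When $\xi_1$ and $\operatorname{tr}\Sigma$ are bounded above and below, $I\to\infty$ is equivalent to $y_1\to1$, and then $b\sim\tau^2/(v\xi_1)$. A relative change $o(1/I)$ of $\tau$ then moves the level of $Q_t$ by $o(1)$.

Put $T_*=1/(2apL)$ and $\sigma_{\tau'}=\inf\{t\ge0:\|D_t\|\ge\tau'\}$. We first prove that $\tau\asymp\sqrt{\Lambda L}$ and that
$$\text{for }\tau'=\tau(1+o(1/L)),\quad\sigma_{\tau'}/T_*\ \text{ tends in law to }\mathrm{Exp}(1)\text{ and is uniformly integrable.} \tag{15}$$
In case (a), $\mathcal E(L)\le C\Lambda L\to0$, and this follows from A.2 and Proposition 3(i).

**Truncation in case (b).** Choose $\theta'$ with $(1+\theta)/r<\theta'<1/2$, and let $M=\Lambda^{-\theta'}$. Put $X_t^\circ=X_t1_{\|X_t\|\le M}$, and mark the associated objects with $\circ$. Since $\sum\gamma_k=0$, centering does not affect $D_t^\circ=\sum_k\gamma_kX^\circ_{t-k}$. The covariance $\Sigma^\circ$ tends to $\Sigma$ in trace norm. As $L=O(\log(1/\Lambda))$, we have $\mathcal E^\circ(x)\le C\Lambda M^2L\to0$ for $x\asymp L$.

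Let $m=\lceil\Lambda^{-1}\log^2\Lambda\rceil$. Use a union bound for the samples with index in $(-m,n]$, and Markov's inequality for the total contribution of the older ones. This gives
$$\mathbb P\big(\max_{0\le t\le n}\|D_t-D_t^\circ\|>\Lambda^2\big)\le C(n+m)\Lambda^{r\theta'}+C\Lambda^{-2}e^{-\lambda m}. \tag{16}$$
For $n=0$ the bound is $o(p)$, so
$$\mathbb P(\|D_0^\circ\|\ge\tau+\Lambda^2)-o(p)\le p\le\mathbb P(\|D_0^\circ\|\ge\tau-\Lambda^2)+o(p).$$
As in Step 5 of A.2, it follows that $\tau_-^\circ-\Lambda^2\le\tau\le\tau_+^\circ+\Lambda^2$, where $\tau^\circ_\pm\asymp\sqrt{\Lambda L}$. Hence $\tau\asymp\sqrt{\Lambda L}$ and $I^\circ\asymp L$. Since $\Lambda^2/\tau=o(1/L)$, Lemma 6 now gives $p^\circ\sim p$.

So (15) holds for $D^\circ$. For $n=O(T_*)=O(\Lambda^{-1-\theta})$, the bound (16) tends to zero, which transfers the limit law to $D$. Step 3 of A.2 uses only this limit law and (12). For a fixed distribution, the proof of (12) needs only second moments, because $\mathbb E\|Z_j\|^2\le C$. This proves (15).

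**Initialization.** Under either assumption on $(z_0,t_0)$, the error (14) at time $t_0+t$ has norm at most $e^{-\lambda t}\sqrt v\,\Xi$, for a random variable $\Xi$ with $\mathbb E\Xi^2\le C$.

Let $n=\lceil L^2/a\rceil$. The event $T\le n$ requires either $\Xi\ge\tau/(2\sqrt v)\asymp\sqrt L$, or $\|D_{t_0+t}\|\ge\tau/2$ for some $t\le n$. Both have vanishing probability. For the second, apply Step 2 of A.2 to the threshold $\tau/2$, whose exponent is of order $L$; in case (b), apply it to $D^\circ$ and use (16).

From time $t_0+t$ onwards, the error is at most $\tau/L^2$, except with probability $CL^3e^{-2\lambda t}$. Taking $t=n$ and using (15) gives the limit law of $T/T_*$. For all $t\ge1$, we also get
$$\mathbb P(T>2t)\le CL^3e^{-2\lambda t}+\mathbb P\big(\sigma_{\tau(1+L^{-2})}\ge t\big).$$
Since $\lambda T_*\ge e^{L/2}$, this gives uniform integrability. ∎

### A.5 Closed form (Cor. 4)

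We use the normalization (3). Let $G=\sum y_i(W_i^2-1)$. We must show that $\mathbb P(G\ge b)\sim p$.

For some fixed $\eta>0$, we eventually have $p(b'-1)\le e\,p(b')$ for all $|b'-b|\le\eta I$. Otherwise, a diagonal subsequence would contradict Lemma 6. Iterating this bound, and using $p\ge e^{-2I}$ when $y\ge\eta I$, gives a constant $C_1$ such that
$$p(b-y)\le C_1e^{C_1y}p\qquad(y\ge0).$$

Fix $K>C_1$, and let $H_x(y)=(1+e^{-K(y-b-x)})^{-1}$. If $\Theta$ is a standard logistic variable, dominated convergence and Lemma 6 give
$$\mathbb EH_x(Q_0)=\mathbb E\,p(b+x+\Theta/K)\sim c_Ke^{-x/2}p,\qquad c_K=\mathbb Ee^{-\Theta/(2K)}.$$
Apply Lemma 8 below to $\phi=\log(H_x+e^{-3I})$. Since $\varepsilon I\to0$, the same equivalent holds for $\mathbb EH_x(G)$. With $\delta=K^{-1/2}$, we have pointwise
$$H_\delta-2e^{-\sqrt K}H_0\le1_{[b,\infty)}\le(1+e^{-\sqrt K})H_{-\delta}.$$
Take expectations at $G$, pass to the limit, and let $K\to\infty$. As $c_K\to1$, this proves the first formula. The second follows from $b\sim u$ and Theorem 13. ∎

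## B Technical proofs

We keep the normalization (3). On $\mathcal H^2=\mathbb R^2\otimes\mathcal H$, put $\boldsymbol\Sigma=\mathrm{Id}\otimes\Sigma$. Let $\mathcal A$ be the set of operators $B\otimes\Sigma^j$, where $j\ge0$ is an integer and $B$ is a symmetric $2\times2$ matrix with $\|B\|\le1$. If $A\in\mathcal A$, then $A\boldsymbol\Sigma A\in\mathcal A$.

Fix a large constant $C_0$. For $0<\epsilon\le1$, a sum $\mathbf S=\sum_k\mathbf w_k\otimes X_k$ over independent copies of $X_0$ is *$\epsilon$-admissible* if its weights $\mathbf w_k\in\mathbb R^2$ satisfy
$$\sum_k|\mathbf w_k|<\infty,\qquad\sum_k|\mathbf w_k|^2\le C_0,\qquad\Upsilon\sup_k|\mathbf w_k|^2\le C_0\epsilon^2.$$
By (4), the pairs $(S_t,S'_t)$, $(S_0,S_t)$ and $(Z_1,Z_2)$ are admissible with $\epsilon=\varepsilon$. We write
$$q_A(\mathbf S)=\langle\mathbf S,A\mathbf S\rangle-\mathbb E\langle\mathbf S,A\mathbf S\rangle,\qquad V_A(\mathbf S)=I+\langle\mathbf S,A\boldsymbol\Sigma A\mathbf S\rangle.$$
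By (3), $\mathbb EV_A(\mathbf S)\le CI$.

### B.1 Moments of quadratic forms

**Lemma 7 (Dimension-free moments).** *Let $A\in\mathcal A$. Let $\mathbf S$ and $\mathbf Y$ be independent and $\epsilon$-admissible, where $\mathbf Y$ has one or two terms, of total squared weight $\omega^2$. Put*
$$\Delta=q_A(\mathbf S+\mathbf Y)-q_A(\mathbf S)=2\langle\mathbf S,A\mathbf Y\rangle+q_A(\mathbf Y).$$
*Then, with constants independent of $\epsilon$,*
$$\mathbb Eq_A(\mathbf Y)^2\le C\epsilon^2\omega^2I,\qquad\mathbb E[\Delta^2|\mathbf S]\le C\omega^2V_A(\mathbf S),\qquad\mathbb E|\Delta|^I\le C^I\epsilon^{I-2}\omega^2I, \tag{17}$$
$$\|q_A(\mathbf S)\|_I+\|V_A(\mathbf S)\|_I\le CI. \tag{18}$$

*Proof.* We have $\operatorname{Var}\|X_0\|^2\le\Upsilon I$. For $j\ge1$, we have $\mathbb E\langle X_0,\Sigma^jX_0\rangle^2\le M^2\operatorname{tr}\Sigma^2\le4\Upsilon$. For $j\ge0$, we have $\mathbb E\langle X_0,\Sigma^jX_1\rangle^2\le4I$. Hence $\mathbb Eq_A(\mathbf Y)^2\le C\omega^4\Upsilon I$, which gives the first bound. The second follows because $\operatorname{Cov}\mathbf Y\preceq\omega^2\boldsymbol\Sigma$.

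Every term of an admissible sum has norm at most $C\epsilon/\sqrt I$. Fix $\mathbf y$ with $\|\mathbf y\|\le C\epsilon/\sqrt I$. The terms of $\langle\mathbf S,\mathbf y\rangle$ are bounded by $C\epsilon^2/I$, and their total variance satisfies $\varsigma^2\le C\langle\mathbf y,\boldsymbol\Sigma\mathbf y\rangle\le C\epsilon^2/I$. Theorem 10 gives
$$\mathbb E|\langle\mathbf S,\mathbf y\rangle|^I\le C^I\big[(I\varsigma^2)^{I/2}+I^I(C\epsilon^2/I)^{I-2}\varsigma^2\big]\le C^I\epsilon^{I-2}\langle\mathbf y,\boldsymbol\Sigma\mathbf y\rangle.$$
Take $\mathbf y=A\mathbf Y$ and integrate, using $\mathbb E\langle A\mathbf Y,\boldsymbol\Sigma A\mathbf Y\rangle\le C\omega^2I$. This bounds the linear part of $\Delta$. For the other part, combine $|q_A(\mathbf Y)|\le C\epsilon$ with the first bound. This proves (17).

Let $\mathsf N$ be the supremum of $\|q_A(\mathbf S')\|_I$ over $A\in\mathcal A$ and over partial sums $\mathbf S'$ of $\mathbf S$. It is finite because these sums are uniformly bounded. Adding the terms one by one makes $q_A$ a martingale whose increments satisfy (17). Also, $\|V_A(\mathbf S')\|_I\le CI+\mathsf N$. Theorem 10 and Minkowski's inequality give
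$$\mathsf N\le C\sqrt I\,(I+\mathsf N)^{1/2}+CI\cdot I^{1/I}.$$
Hence $\mathsf N\le CI$, which is (18). ∎

### B.2 Comparison with Gaussian features

Let $\mathbf q=(q_{A_1},\dots,q_{A_d})$, with $d\le3$ and $A_i\in\mathcal A$. Let $\mathbf G$ be the centered Gaussian vector with the same covariance as $\mathbf S$.

**Lemma 8 (Multiplicative replacement).** *Fix $K$. Let $\phi:\mathbb R^d\to[-KI,KI]$ be $C^3$, with partial derivatives of orders one to three bounded by $K$. If $\mathbf S$ is $\epsilon$-admissible and $\epsilon\le\epsilon_0(K)$, then*
$$\big|\log\mathbb Ee^{\phi(\mathbf q(\mathbf S))}-\log\mathbb Ee^{\phi(\mathbf q(\mathbf G))}\big|\le C_K\,\epsilon I.$$

*Proof.* Constants may depend on $K$. The first three derivatives of $F=e^\phi$ are bounded by $CF$, and $F(u+x)\le e^{C|x|}F(u)$.

We replace one term $\mathbf w\otimes X$ of $\mathbf S$ by $\mathbf w\otimes(X'+X'')/\sqrt2$, where $X',X''$ are fresh copies of $X_0$. Let $\mathbf Y$ be either version of this term, let $\mathbf S^-$ be the sum of the other terms, and put
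$$\omega=|\mathbf w|,\qquad u=\mathbf q(\mathbf S^-),\qquad\Delta=\mathbf q(\mathbf S^-+\mathbf Y)-u,\qquad V=\sum_iV_{A_i}(\mathbf S^-).$$
We have $\mathbb EF(u)\ge e^{-KI}$. So for a large constant $R$, (18) gives
$$\mathbb E[VF(u)]\le RI\,\mathbb EF(u)+e^{KI}(RI)^{1-I}(CI)^I\le CI\,\mathbb EF(u). \tag{19}$$

Expand $F(u+\Delta)$ to second order. On $\{|\Delta|>R\epsilon\}$, the remainder is at most $Ce^{KI}|\Delta|^3$. By (17), for $R$ large enough its mean on this event is at most
$$e^{KI}C^IR^{3-I}\epsilon\omega^2I\le\epsilon\omega^2I\,\mathbb EF(u).$$
On $\{|\Delta|\le R\epsilon\}$, the remainder is at most $C\epsilon F(u)|\Delta|^2$. By (17) and (19), its mean is at most $C\epsilon\omega^2I\,\mathbb EF(u)$.

The first-order term has mean zero. In the second-order term, replace $\Delta$ by its linear part $\Delta^{\rm lin}=(2\langle\mathbf S^-,A_i\mathbf Y\rangle)_i$. By (17) and the Cauchy–Schwarz inequality, this changes the conditional covariance by $O(\epsilon\omega^2V)$. Altogether,
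$$\mathbb EF(u+\Delta)=\mathbb EF(u)+\tfrac12\mathbb E\big[\nabla^2F(u)(\Delta^{\rm lin},\Delta^{\rm lin})\big]+O(\epsilon\omega^2I)\,\mathbb EF(u).$$
The middle term is the same for both versions of $\mathbf Y$, because they have the same covariance. Its absolute value is at most $C\omega^2I\,\mathbb EF(u)$, and $\omega^2I\le2C_0\epsilon^2$. So for small $\epsilon$, one replacement changes $\log\mathbb EF$ by at most $C\epsilon\omega^2I$.

Replace all the terms in turn. The intermediate sums are $\epsilon$-admissible, and dominated convergence justifies the limit. The total change is at most $C\epsilon I$. The resulting sum is $(\epsilon/\sqrt2)$-admissible and has the same covariance as $\mathbf S$.

After $j$ such rounds we obtain $2^{-j/2}$ times a sum of $2^j$ independent copies of $\mathbf S$, and the errors form a geometric series. Theorem 14 concludes the proof, since $F\circ\mathbf q$ is bounded and continuous and the centering constants do not change. ∎

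We use this lemma in the following form. Fix $\eta>0$. For a Borel set $E\subset\mathbb R^d$, let $E^{\eta I}$ be its $\eta I$-neighborhood. By mollification, there is $\chi:\mathbb R^d\to[0,1]$ equal to one on $E$ and to zero outside $E^{\eta I}$, whose derivatives of order $k\le3$ are $O((\eta I)^{-k})$. Taking $\phi=-3I(1-\chi)$ gives, uniformly over $E$ and over $\varepsilon$-admissible sums,
$$\mathbb P(\mathbf q(\mathbf S)\in E)\le e^{o(I)}\big[\mathbb P(\mathbf q(\mathbf G)\in E^{\eta I})+e^{-3I}\big]. \tag{20}$$
The same bound holds with $\mathbf S$ and $\mathbf G$ exchanged.

### B.3 Gaussian estimates

**Lemma 9 (Typical Gaussian exceedances).** *Let $Z,Z'$ be independent $\mathcal N(0,\Sigma)$ vectors. Put $G=\|Z\|^2-\operatorname{tr}\Sigma$ and $V=\langle Z,\Sigma Z\rangle$, and fix $\eta\in(0,1)$.*

*(i) For all real $x$, $\mathbb P(G\ge b+x)\le e^{-I-x/2}$.*

*(ii) $\mathbb P(G\ge(1+\eta)b)\ge\exp(-(1+2\eta)^2I-o(I))$.*

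*(iii) For some $\zeta>0$, the event $\{G\ge b-\zeta I,\ \max(|G-b|,|V-b|,|\langle Z,Z'\rangle|)\ge\eta I\}$ is negligible.*

*Proof.* In an eigenbasis of $\Sigma$, we have $G=\sum y_i(W_i^2-1)$ and $V=\sum y_i^2W_i^2$. Also $\log\mathbb Ee^{G/2}=b/2-I$. Let $\mathbb P^*$ have density proportional to $e^{G/2}$. For every event $E$,
$$\mathbb P(E)=e^{-I}\,\mathbb E^*[e^{-(G-b)/2};E]. \tag{21}$$
This gives (i). Under $\mathbb P^*$, the variables $\chi_i=(1-y_i)W_i^2$ are independent $\chi^2_1$. With $u_i=y_i/(1-y_i)$,
$$G-b=\sum u_i(\chi_i-1),\qquad G-V=\sum y_i(\chi_i-1). \tag{22}$$

(ii) We have $\sum u_i^2/(1+u_i)=b\le4I$. So the $u_i$ larger than $\sqrt I$ have sum at most $8I$, and there are at most $8\sqrt I$ of them. With $\mathbb P^*$-probability at least $(cI^{-1/4})^{8\sqrt I}=e^{-o(I)}$, each of these indices satisfies $|\chi_i-1|\le I^{-1/4}$.

The other indices satisfy $\sum u_i^2\le8I^{3/2}$. By Chebyshev's inequality, they contribute $O(I^{3/4})$ to $G-b$ with probability at least $1/2$, independently of the first group. Now (21) gives
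$$\mathbb P(G\ge b-CI^{3/4})\ge e^{-I-o(I)}. \tag{23}$$

Let $\mathcal I(x)=\sup_\theta(\theta x-\log\mathbb Ee^{\theta G})$ be the exponent attached to the level $x>0$. The ratio $x\mathcal I'(x)/\mathcal I(x)$ is half the value of $\kappa$ at that level, so it is at most $2$. Hence $\mathcal I((1+2\eta)b)\le(1+2\eta)^2I$. Applying (23) at the level $(1+2\eta)b$, with its own normalization, gives (ii).

(iii) Let $\zeta<\eta/2$. Up to the event $\{G\ge b+\eta I/2\}$, which is negligible by (i), the event in question is contained in the union of
$$\{G\ge b-\zeta I,\ |G-V|\ge\eta I/2\}\quad\text{and}\quad\{G\ge b-\zeta I,\ V\le5I,\ |\langle Z,Z'\rangle|\ge\eta I\}.$$
By (21), (22) and Lemma 11, the first has probability at most $2e^{-I+\zeta I/2-\eta^2I/100}$. Given $Z$, the variable $\langle Z,Z'\rangle$ is $\mathcal N(0,V)$. So the second has probability at most $2e^{-I+\zeta I/2-\eta^2I/10}$. Take $\zeta=\eta^2/100$. ∎

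### B.4 Proof of Lemma 5

**Moments and (ii).** By (5), (6), Lemma 7 and $aI\le2\varepsilon^2$,
$$\|Q_t\|_I\le CI,\qquad\|\alpha_t\|_I+\|\beta_t\|_I\le CaI,\qquad\mathbb E|\Delta_t|^I+\mathbb E|J_t|^I\le C^I\varepsilon^{I-2}aI.$$
Since $\mathbb E[|J_0|^3;|J_0|>\eta]\le\eta^{3-I}\mathbb E|J_0|^I$ and $\varepsilon\to0$, (ii) follows.

**(i).** Combine both directions of (20) with Lemma 9(i) and (ii), and let $\eta\to0$.

**(iii).** Since $w$ and $w'$ are orthonormal, the Gaussian counterpart of $(S_0,S'_0)$ is $(Z,Z')$. Fix a small $\eta_1>0$. By Lemma 9(iii), and (20) with a small enough neighborhood, there is $\zeta>0$ with the following property. Outside a negligible event, $Q_0\ge b-\zeta I$ implies
$$\max\big(|Q_0-b|,\ |\langle S_0,\Sigma S_0\rangle-b|,\ |\langle S_0,S'_0\rangle|\big)\le2\eta_1I.$$
By (18) and Markov's inequality, both $\big|\|S_0'\|^2-\operatorname{tr}\Sigma\big|$ and $\langle S_0',\Sigma S_0'\rangle$ are at most $CI$ outside a negligible event. By (6) and (3),
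$$\Big|\sqrt{\beta_0}-2w_0\|\Sigma^{1/2}(\rho S_0+\nu S'_0)\|\Big|\le w_0^2\sqrt{\operatorname{Var}\|X_0\|^2}\le C\varepsilon\sqrt{aI}.$$
With (5) and (6), these bounds give $|\alpha_0+2ab|+|\beta_0-8ab|\le(C\eta_1+o(1))aI$. It remains to take $\eta_1$ small.

**(iv) and the maximum in (7).** Fix $\delta'\in(0,1]$, and let $n=\lceil3\delta'/a\rceil$. Theorem 10 and the moment bounds above give
$$\big\|\max_{0\le t\le n}|Q_t-Q_0|\big\|_I\le CnaI+C\sqrt I\sqrt{naI}+CI(naI\varepsilon^{I-2})^{1/I}\le C(\sqrt{\delta'}+o(1))I.$$
For small $\delta'$, this maximum exceeds $\eta I/2$ with probability at most $e^{-3I}$. There are $O(I^4)$ windows of length $n$ such that every pair of times of $\mathcal T$ at distance at most $\delta'/a$ lies in one of them. Stationarity and a union bound give (iv). With $\delta'=1$, summing the $I$-th moments over the windows gives the second bound in (7).

**(v).** The Gaussian counterpart of $(S_0,S_t)$ is a pair of $\mathcal N(0,\Sigma)$ vectors whose matching coordinates have correlation $\rho_t=\sum_kw_kw_{k+t}$. By the Cauchy–Schwarz inequality, $\rho_t^2\le1-\sum_{k<t}w_k^2$. By (4) and (5), $w_k\ge w_0/2$ for $k\le c/a$. Hence $|\rho_t|\le\rho_*<1$ for all $t\ge\delta/(2a)$, with $\rho_*$ fixed.

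By Theorem 12 and Lemma 9(i), both centered Gaussian squared norms exceed $b-\zeta_0I$ with probability at most
$$\exp\Big(-\frac{2-\zeta_0}{1+\rho_*}\,I\Big).$$
This is negligible for small $\zeta_0$. By (20), the event $\{\min(Q_0,Q_t)\ge b-\zeta_0I/2\}$ is negligible, uniformly in $t\ge\delta/(2a)$.

Finally, apply (iv) with $\eta=\zeta_0/4$ and some $\delta'\le\delta/2$. Round $t$ and $t'$ down to a grid of mesh $\lfloor\delta'/a\rfloor$. A union bound over the $O(I^8)$ pairs of grid points gives (v) with $\zeta=\zeta_0/4$. ∎

## C Third-party technical results

The proofs rely on the following published results.

**Theorem 10 (Burkholder–Rosenthal inequality, [17, Thm. 4.1]).** *There is a universal constant $C$ such that, for real martingale differences $d_k$ and $r\ge2$,*
$$\Big\|\sup_n\Big|\sum_{k\le n}d_k\Big|\Big\|_r\le C\sqrt r\,\Big\|\sum_k\mathbb E[d_k^2|\mathcal F_{k-1}]\Big\|_{r/2}^{1/2}+Cr\Big(\sum_k\mathbb E|d_k|^r\Big)^{1/r}.$$

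**Lemma 11 (Chi-square deviations, [18, Lemma 1]).** *For independent $\chi_1^2$ variables $\chi_i$, summable weights $y_i\ge0$ and $x>0$,*
$$\mathbb P\Big(\Big|\sum y_i(\chi_i-1)\Big|\ge2\sqrt{x\textstyle\sum y_i^2}+2x\max_iy_i\Big)\le2e^{-x}.$$

**Theorem 12 (Gaussian hypercontractivity, [19]).** *Let $(W_i,W'_i)_i$ be independent, jointly Gaussian pairs of standard normal variables with correlation $\rho$. For every measurable set $E$,*
$$\mathbb P(W\in E,\ W'\in E)\le\mathbb P(W\in E)^{2/(1+|\rho|)}.$$

**Theorem 13 (Weighted chi-square tails, [20]).** *Let $\xi_1\ge\xi_2\ge\cdots\ge0$ be fixed and summable, where $\xi_1>0$ has multiplicity $n_1$. As $u\to\infty$,*
$$\mathbb P\Big(\sum\xi_iW_i^2\ge\xi_1u\Big)\sim\frac{(u/2)^{n_1/2-1}e^{-u/2}}{\Gamma(n_1/2)}\prod_{i>n_1}(1-\xi_i/\xi_1)^{-1/2}.$$

**Theorem 14 (Central limit theorem in Hilbert space, [21, Ch. 10]).** *If $\mathbf S_i$ are i.i.d., centered and square-integrable in a separable Hilbert space, then $n^{-1/2}\sum_{i\le n}\mathbf S_i$ converges in law to the centered Gaussian vector with the same covariance.*
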